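# Computing the Probable Least Core of Monotone Games with Fewer than $n/\delta$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris, Prasad and Trockman find an allocation in the $\delta$-probable least core of an $n$-creator game with $\widetilde O(n^2/\delta)$ value queries. The best bound that follows from earlier work is $O(n/\delta)$. We go below $n/\delta$ for monotone games. For binary rewards and uniformly random coalitions, our algorithm makes $\widetilde O(\sqrt n/\delta+n^{5/4}/\sqrt\delta)$ queries and loses nothing in the deficit. We also prove a lower bound of $\Omega(\sqrt n/\delta)$, so the algorithm is optimal up to logarithmic factors for $\delta=n^{-b}$ with $b\ge 3/2$. The results extend to graded rewards and to other distributions. For arbitrary distributions, or without monotonicity, $n/\delta$ is optimal even with adaptive queries.

## 1 Introduction

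When a language model answers a question from retrieved documents, the platform must decide how to pay the documents' creators. Harris, Prasad and Trockman [1] model this as a coalitional game and propose payments in the *least core*. The main cost is evaluating the game, since each coalition's value requires new model calls.

Their main algorithmic guarantee [1, Theorem 4.2] concerns the *$\delta$-probable least core*, in which a $\delta$ fraction of coalitions may be underpaid by more than the least-core deficit. It uses $\widetilde O(n^2/\delta)$ evaluations. The scenario theory of Campi and Garatti [3], applied to a sampled linear program, already reduces this to $O(n/\delta)$. That count looks hard to improve: there are $n$ unknowns, and each violated constraint takes $1/\delta$ samples to find.

> **Q:** *Can a platform that chooses which coalitions to evaluate use fewer than $n/\delta$ queries?*

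We show that it can when adding creators never lowers the reward. The experiments of [1] use binary rewards and uniformly random coalitions. For monotone games of that kind and constant confidence, the bounds are as follows.

| Method | Value queries |
|---|---|
| Yan and Procaccia [2] | $O(n/\delta^2)$ |
| Harris, Prasad and Trockman [1] | $\widetilde O(n^2/\delta)$ |
| Sampled LP, analyzed by [3] | $O(n/\delta)$ |
| **Corollary 3.2** | $\widetilde O(\sqrt n/\delta+n^{5/4}/\sqrt\delta)$ |
| **Lower bound (Theorem 4.1)**, for $e^{-cn}\le\delta\le c/\sqrt n$ | $\Omega(\sqrt n/\delta)$ |

For $\delta=n^{-b}$, our bound is polynomially below $n/\delta$ whenever $b>1/2$. It matches the lower bound up to logarithmic factors whenever $b\ge3/2$. The gain grows when coalition sizes are more spread out. If the size is uniform on $[n/4,3n/4]$, the cost is $\widetilde O(1/\delta+n/\sqrt\delta)$. For small $\delta$ this is, up to logarithms, the cost of testing a single allocation by sampling.

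The algorithm has three parts. A separation oracle searches random chains of coalitions and turns each long violation into many weakly correlated ones by random walks. An ellipsoid method then uses batches of these violations and needs only polylogarithmically many rounds, in place of $\widetilde O(n^2)$. Finally, a rounding step makes the deficit guarantee exact without further queries.

Our lower bounds show that some structure is necessary. The complexity is $\Omega(n/\delta)$ if we drop monotonicity, allow arbitrary distributions, allow arbitrary real rewards, or only observe independent samples.

### 1.1 Related Work

Learning the core from samples was studied by Balcan et al. [4], Balkanski et al. [5], and Yan and Procaccia [2]. If each constraint may be missed by a slack $\eta$, the dependence on $n$ becomes logarithmic [5, 2], and margin bounds such as [6] give $\widetilde O(1/(\eta^2\delta))$ samples. A revised version of [1] assumes monotonicity throughout and adds such a slack to its Theorem 4.2. Our main theorem needs no slack. Gemp et al. [7] and Kera et al. [8] develop iterative solvers for the least core.

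Several of our tools have precedents.

- Random monotone paths were used to estimate influence by Ron et al. [9], and to test monotonicity by Chakrabarty and Seshadhri [10].
- Our ellipsoid update has the form of the online Newton step [11]. Combined and two-sided cuts are classical [12]. General cutting-plane methods use $\widetilde O(n)$ rounds [13].
- Our rounding lemma is related to low-weight approximation of halfspaces [14, 15]. It adapts the maximal dissociated set argument from inverse Littlewood–Offord theory [16].

To our knowledge, the amplification of violations by walks, the polylogarithmic round bound, and the resulting query bounds are new.

## 2 Setting and Background

Let $N=\{1,\dots,n\}$ be the creators. We have query access to an estimated value function $\widehat v:2^N\to[0,1]$ with $\widehat v(\emptyset)=0$ and $\widehat v(N)=1$. It is *monotone* if $\widehat v(S)\le\widehat v(S')$ for $S\subseteq S'$. It is *$M$-graded* if its values are multiples of $1/M$, so binary rewards are the case $M=1$.

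A *scheme* is a vector $u\ge0$ with $u(N)=1$, where $u(S)=\sum_{i\in S}u_i$. Its *unhappy* coalitions at deficit $\varepsilon$ are
$$V(u,\varepsilon)=\{S:u(S)+\varepsilon<\widehat v(S)\}.$$
The least-core deficit $\widehat\varepsilon$ is the least $\varepsilon\ge0$ for which some scheme has $V(u,\varepsilon)=\emptyset$.

**Definition 2.1 (Probable least core).** A scheme $u$ is in the $\delta$-probable least core for a distribution $\mathcal D$ if $\mathcal D(V(u,\widehat\varepsilon))\le\delta$.

Given $f:2^N\to[0,1]$ and a sample of coalitions, the *sampled LP* minimizes $\varepsilon\ge0$ over schemes $u$ satisfying $u(S)+\varepsilon\ge f(S)$ on the sample. The violation sets are halfspaces in the points $(\mathbf 1_S,f(S))$, so the VC theorem of [17] gives the following.

**Fact 2.2.** With $O((n\log(2/\delta)+\log(1/\gamma))/\delta)$ independent samples from $\mathcal D$, with probability at least $1-\gamma$ every feasible point of the sampled LP satisfies $\mathbb P_{S\sim\mathcal D}[u(S)+\varepsilon<f(S)]\le\delta$.

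Fix $\alpha\in(0,1/2)$. All constants may depend on $\alpha$. A *band* $\mathcal B$ is a set of $w$ consecutive integers in $[\alpha n,(1-\alpha)n]$. Its *chain measure* is
$$\Lambda(S)=\binom n{|S|}^{-1}\mathbf 1[|S|\in\mathcal B].$$
A *random chain* $S_0\subset\dots\subset S_n$ consists of the prefixes of a uniformly random ordering of $N$. Thus $\Lambda(\mathcal A)$ is the expected number of $k\in\mathcal B$ with $S_k\in\mathcal A$.

**Definition 2.3 (Spread distribution).** For $\kappa\le1$, a distribution $\mathcal D$ is *$(\kappa,\delta)$-spread on $\mathcal B$* if $\mathcal D(|S|\notin\mathcal B)\le\delta/2$ and $\mathcal D(S)\le\kappa\Lambda(S)$ whenever $|S|\in\mathcal B$.

Call $\mathcal D$ *exchangeable* if $\mathcal D(S)$ depends only on $|S|$. In that case $\kappa$ can be taken to be the largest probability of a single size in the band.

We write $x_S=\mathbf 1_S-\frac{|S|}n\mathbf 1$, so that $z(S)=\langle z,x_S\rangle$ for $z\perp\mathbf 1$. Matrices act on $\mathbf 1^\perp$ unless stated otherwise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|z\|_A^2=z^\top Az$.

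## 3 Computing the Least Core

Let $L=\ln(2nM/(\delta\gamma))$. The notation $\widetilde O$ hides a fixed power of $L$.

**Theorem 3.1.** Let $\widehat v$ be monotone and $M$-graded, let $\delta,\gamma\in(0,1)$, and let $\mathcal D$ be $(\kappa,\delta)$-spread on a band of $w$ sizes. Put
$$T=\kappa(n+Mw)/\delta.$$
Algorithm 3 makes $\widetilde O(T+n\sqrt T)$ value queries. With probability at least $1-\gamma$, it returns a scheme $u$ and a number $\varepsilon\le\widehat\varepsilon$ such that
$$\mathbb P_{S\sim\mathcal D}\big[u(S)+\varepsilon\ge\widehat v(S)\big]\ge1-\delta .$$
In particular, $u$ is in the $\delta$-probable least core.

We work in exact arithmetic. The remaining computation consists of polynomially many arithmetic operations, eigendecompositions, and linear or convex quadratic programs of polynomial size.

**Corollary 3.2.** For monotone $M$-graded games, the guarantee of Theorem 3.1 is achieved with $\widetilde O(T+n\sqrt T)$ queries, where

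- $T=(\sqrt n+M)/\delta$ if $\mathcal D$ is uniform;
- $T=M/\delta$ if $\mathcal D$ is exchangeable with $|S|$ uniform on $[n/4,3n/4]$.

**Corollary 3.3.** For every monotone $\widehat v$ and $\eta\in(0,1)$, the same bounds with $M=\lceil1/\eta\rceil$ suffice to find, with probability at least $1-\gamma$, a scheme with $\mathcal D(V(u,\widehat\varepsilon+\eta))\le\delta$.

For uniform $\mathcal D$ and polynomially small enough $\delta$, Corollary 3.3 improves on both $n/\delta$ and $1/(\eta^2\delta)$ when $\eta=n^{-b}$ with $1/4<b<1$.

**Parameters.** Let $C_0$ be a large constant, and set
$$r=\lceil C_0L\rceil,\quad \ell=\lceil\log_2n\rceil+1,\quad \beta=\frac{\delta}{2\kappa},\quad K=\Big\lceil2+\frac{4Mw}n+2\ln\frac{4n}\beta\Big\rceil,\quad H=\frac K\beta,$$
$$J=H+\sqrt{nH},\quad R=\frac{72n\ell}\alpha,\quad h=\frac\alpha{416r},\quad W=Mn^{3r+3},\quad \theta=\frac1{2W^2},\quad \zeta=Mn(n+1)e^{-\alpha r}.$$
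Let $m$ be the least power of two that is at least $nr^3$. Since $\kappa w\ge1/2$, we have $\beta<w$ and $H\ge1/n$. It suffices to achieve $\Lambda(V(u,\varepsilon))\le\beta$. Except in step 1 of Algorithm 3, we assume $r<n$.

Call a quantity *negligible* if it is at most $(re^L)^Ce^{-r/C}$ for a constant $C$ that does not depend on $C_0$. Our algorithms take $(re^L)^{O(1)}$ steps, so a union bound over their steps preserves negligibility. We choose $C_0$ last, so that $r\ge\ell$ and each negligible quantity in the proofs is at most $\gamma/(2n)$.

### 3.1 A Separation Oracle from Chains and Walks

Fix a scheme $u$ and $\varepsilon\in[0,1]$. The *grade* of $S$ is $\lfloor M(u(S)+\varepsilon)\rfloor$, which is known without queries. Let $V_j$ be the set of unhappy coalitions of grade $j$ with size in $\mathcal B$.

A coalition of grade $j$ is unhappy exactly when $M\widehat v(S)>j$. By monotonicity, a chain meets $V_j$ in an interval, and binary search finds that interval with at most $\ell$ queries.

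If these intervals are short, then many chains meet the unhappy set, so violations are cheap to find. If they have length about $s$, such chains are $s$ times rarer. But then we can walk inside $V_j$ in steps of size $s$, and one chain yields $s$ weakly correlated violations.

> **Algorithm 1: Trial in mode $s$**, where $s=0$ or $s\le n/2$ is one of $1,2,4,\dots$
>
> 1. Draw a random chain and a uniform $i\in\{1,\dots,K\}$. Let $j$ be the $i$-th smallest distinct grade among the $S_k$ with $k\in\mathcal B$. Find $I=\{k:S_k\in V_j\}$. If $j$ does not exist, put $I=\emptyset$. Charge $\ell$ queries in either case.
> 2. If $s=0$, return $S_{\min I}$, or fail if $I=\emptyset$.
> 3. If $|I|<2s$, fail. Otherwise the trial *starts*: pick $k$ uniformly among the $s$ smallest elements of $I$.
> 4. Run $s$ independent walks from $S_k$, each with $t_s=\lceil(n/s)\ln n\rceil$ moves. The moves alternately add and remove $s$ uniformly random creators, beginning with an addition. Redraw each move, at one query per draw, until it lands in $V_j$.
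> 5. Fail if the walks together need more than $16n\ell^2$ queries, stopping at that limit. Also fail if the list $F$ of endpoints has $\|\sum_{S\in F}x_Sx_S^\top\|>R$. Otherwise return $F$.

We call the output of a successful trial a *bundle*. The oracle $\mathrm{GetUnhappyBatch}(u,\varepsilon)$ tries each mode in turn, running independent trials with a budget of $65\ell^2Jm$ queries per mode. As soon as one mode has produced $m$ coalitions, counted with repetition, the oracle returns them. If no mode does, it returns None.

**Proposition 3.4.** The oracle makes at most $65\ell^3Jm$ queries and returns only unhappy coalitions. Moreover:

(i) Every bundle $F$ has $|F|\le n$ and $\|\sum_{S\in F}x_Sx_S^\top\|\le R$.

(ii) In one trial, the expected number of returned copies of any coalition $S$ is at most $\Lambda(S)$.

(iii) If $\Lambda(V(u,\varepsilon))>\beta/2$, the probability of None is negligible.

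### 3.2 An Ellipsoid Method with Polylogarithmically Many Rounds

A single cut shrinks an ellipsoid in one direction. A batch from our oracle constrains almost all directions at once. We therefore track only the $r$ longest axes, and the method converges as if the dimension were $r$.

> **Algorithm 2: Feasible$(\varepsilon)$**
>
> Start with $u=\mathbf 1/n$ and $A=\mathrm{Id}$. Repeat the following $\lfloor h^{-2}\ln(n/(h\theta^2))\rfloor+1$ times, and then fail.
>
> 1. Call $\mathrm{GetUnhappyBatch}(u,\varepsilon)$. If the answer is None, return $u$.
> 2. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$. Let $\Pi$ project onto the first $r$ eigenvectors, and put $G=\Pi A^{-1}$. Define
> $$b_S=\sqrt{2x_S^\top Gx_S+2r/\lambda_r},\qquad y_S=x_S/b_S.$$
> 3. Let $\bar y$ and $Q$ be the batch averages of $y_S$ and $y_Sy_S^\top$. Put $A^+=A+hQ$ and $u^+=u+\frac h2(A^+)^{-1}\bar y$.
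> 4. Replace $u$ by the scheme nearest to $u^+$ in $\|\cdot\|_{A^+}$. Replace $A$ by $A^+/(1+h^2)$.

**Proposition 3.5.** Fix a scheme $u^\circ$ and a number $\varepsilon^\circ$ with $\Lambda(V(u^\circ,\varepsilon^\circ))\le\zeta$. Except with negligible probability:

(i) If Feasible$(\varepsilon)$ returns $u$, then $\Lambda(V(u,\varepsilon))\le\beta/2$.

(ii) If $\varepsilon\ge\varepsilon^\circ+\theta$, then Feasible$(\varepsilon)$ does not fail.

### 3.3 Rounding to the Exact Deficit

Standard LP bounds allow $\widehat\varepsilon$ to have order $n\log n$ bits, and bisection to that precision is too expensive. The next lemma shows that $O(L^2)$ bits suffice after discarding negligible mass. Define
$$f_{u,\varepsilon}(S)=\min\{1,\lfloor M(u(S)+\varepsilon)\rfloor/M\}.$$
Evaluating this function needs no queries, and $f_{u,\varepsilon}\ge\widehat v$ outside $V(u,\varepsilon)$.

**Lemma 3.6.** For every scheme $u$ and $\varepsilon\in[0,1]$, there are a scheme $u'$ and a rational $\varepsilon'\in[0,\varepsilon]$ with denominator at most $W$ such that
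$$\Lambda\{S:u'(S)+\varepsilon'<f_{u,\varepsilon}(S)\}\le\zeta .$$

> **Algorithm 3: Probable least core**
>
> 1. If $n\le r$, return an optimum of the sampled LP for $\widehat v$. Use Fact 2.2 with distribution $\Lambda/w$, accuracy $\beta/w$ and failure probability $\gamma$.
> 2. Put $\varepsilon_0=0$, $\varepsilon_1=1$ and $u^{(1)}=\mathbf 1/n$. While $\varepsilon_1-\varepsilon_0>\theta$, run Feasible at the midpoint. On failure, move $\varepsilon_0$ to the midpoint. Otherwise move $\varepsilon_1$ there and store the returned scheme as $u^{(1)}$.
> 3. Return an optimum of the sampled LP for $f_{u^{(1)},\varepsilon_1}$. Use Fact 2.2 with distribution $\Lambda/w$, accuracy $\beta/(2w)$ and failure probability $\gamma/2$.

## 4 Lower Bounds

An algorithm *solves* a class of games if, on every game in the class, it returns a scheme in the $\delta$-probable least core with probability at least $2/3$. It may be randomized and adaptive, and it knows $\mathcal D$.

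**Theorem 4.1.** There is $c>0$ such that the following hold for $n\ge1/c$ and $\delta\ge e^{-cn}$.

(a) Let $M$ divide $n$, and let $\mathcal D$ be exchangeable. Let $\mathcal K\subseteq[\alpha n,(1-\alpha)n]$ be a set of sizes that are congruent modulo $n/M$. Put $\tau=\mathcal D(|S|\in\mathcal K)$, and suppose $\delta\le c\tau$. Solving monotone $M$-graded games requires $cn\tau/\delta$ queries in the worst case. An algorithm that only sees the values of independent samples from $\mathcal D$ requires $cn/\delta$ samples.

(b) Let $\mathcal D$ be uniform and $\delta\le c$. Solving all binary games requires $cn/\delta$ queries.

For $M=1$, take $\mathcal K$ to be the likeliest size in the band. This matches the term $T$ of Theorem 3.1 for every exchangeable spread distribution, in the stated range of $\delta$.

For uniform $\mathcal D$, the best residue class has $\tau=\Omega(1/\sqrt n+M/n)$. The bound is then $\Omega((\sqrt n+M)/\delta)$, which matches the term $T$ of Corollary 3.2.

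Taking $M=n$, or concentrating $\mathcal D$ on one size, gives $\Omega(n/\delta)$. So in the full generality of [1, Theorem 4.2], the query complexity at constant confidence is $\Theta(n/\delta)$.

## 5 Conclusions

For monotone games, choosing which coalitions to evaluate saves a polynomial factor over every algorithm that uses only independent samples. For binary rewards and exchangeable spread distributions, we determine the query complexity up to logarithmic factors when $T\ge n^2$ and $\delta\ge e^{-cn}$.

We do not know whether the term $n\sqrt T$ is necessary. The upper bound does not cover distributions with substantial mass on very small or very large coalitions. Its logarithmic factor is $L^{13}$, so the result is asymptotic and does not predict savings at the sizes tested in [1].

## A Appendix for Section 3: Computing the Least Core

### A.1 Standard Tools

**(T1) Sampling without replacement** [18, Theorem 4]. The expectation of a convex function of a sample sum is no larger without replacement than with replacement.

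**(T2) Matrix Chernoff and Bernstein** [19, Theorems 5.1.1 and 6.1.1]. Let $Y_i$ be independent symmetric matrices of dimension at most $n$ with $0\preceq Y_i\preceq\rho\,\mathrm{Id}$, and let $Y=\sum_iY_i$. Then $\mathbb E\|Y\|\le2\|\mathbb EY\|+\rho\ln n$. If also $\|\mathbb EY\|\le2$ and $0<t\le1$, then
$$\mathbb P[\|Y-\mathbb EY\|>t]\le2ne^{-t^2/(5\rho)}.$$

**(T3) Comparison with product measures.** Let $\mu_p$ include each creator independently with probability $p$. The mode of $\mathrm{Bin}(n,k/n)$ is $k$, so $\Lambda\le(n+1)\sum_{k\in\mathcal B}\mu_{k/n}$.

**(T4) Projections.** There is a constant $c_0\in(0,\alpha]$ such that every rank-$r$ orthogonal projection $P$ in $\mathbf 1^\perp$ satisfies
$$\Lambda\{S:\|Px_S\|^2\notin[\alpha r/4,\,r]\}\le2n(n+1)e^{-c_0r}.$$

To see this, note that $Px_S=P(\mathbf 1_S-p\mathbf 1)$. Under $\mu_p$ with $p\in[\alpha,1-\alpha]$, the mean of $\|Px_S\|^2$ is $p(1-p)r\in[\alpha r/2,r/4]$. The Hanson–Wright inequality [20] bounds the probability of a deviation larger than $t$ by $2\exp(-c\min\{t^2/r,t\})$. Take $t=\alpha r/4$ and use (T3).

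The same bound holds for $\Lambda\{S:\langle z,x_S\rangle^2>r\}$ whenever $z\perp\mathbf 1$ and $\|z\|\le1$, since we may choose $P$ with $z$ in its range.

### A.2 Proof of Proposition 3.4

There are at most $\ell$ modes, which gives the query bound. Part (i) holds by construction and because $\|x_S\|^2\le n$. We analyze the walks without the cutoffs of step 5, which can only discard outputs.

**Step 1: an invariant measure.** Fix $s\ge1$, a grade $j$, and $k$ with $k,k+s\in\mathcal B$. Let $P(X,Y)$ be the probability that one draw moves $X$ to $Y$, between sizes $k$ and $k+s$ in either direction. Then
$$\Lambda(X)P(X,Y)=\Lambda(Y)P(Y,X),$$
since both sides equal the probability that a random chain contains $X$ and $Y$.

Let $\pi(X)=\sum_{Y\in V_j}P(X,Y)$ be the acceptance probability. It is positive at every state a walk can reach. We claim that for each walk $(X_t)$, each $t$, and each $X\in V_j$ of the appropriate size,
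$$\mathbb P[\text{the trial starts with }(j,k),\ X_t=X]\le\frac{\Lambda(X)\pi(X)}{Ks}.\tag{1}$$

For $t=0$, the event requires $S_k=X$ and $S_{k+s}\in V_j$, which has probability $\Lambda(X)\pi(X)$. Given the chain, the pair $(j,k)$ is chosen with probability at most $1/(Ks)$. The induction step follows from the identity
$$\sum_{X\in V_j:\,\pi(X)>0}\Lambda(X)\pi(X)\frac{P(X,Y)}{\pi(X)}=\Lambda(Y)\pi(Y)\qquad(Y\in V_j).$$

For fixed $t$, the coalition $X$ determines both $j$ and $k$. Summing (1) at $t=t_s$ over the $s$ walks therefore proves (ii) for $s\ge1$. For $s=0$, part (ii) holds because the returned coalition lies on the chain.

Put $a=\Lambda(V(u,\varepsilon))/K$. Dividing (1) by $\pi(X)$ and summing over $X$ also gives
$$\mathbb E\big[\mathbf 1[\text{start}]/\pi(X_t)\big]\le a/s.\tag{2}$$

**Step 2: some mode sees enough violations.** From now on assume $\Lambda(V(u,\varepsilon))>\beta/2$, so $a\ge1/(2H)$.

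We first bound the number of grades on a chain. Let $Z$ be the sum of $\min\{1,Mu_i\}$ over the $w-1$ creators added inside the band. Each creator with $Mu_i\ge1$ causes at most one change of grade. These creators cut the other additions into runs, and a run with $\sum Mu_i=t$ causes at most $t+1$ changes. Hence at most $2+2Z$ grades occur.

By (T1), $\mathbb Ee^Z\le(1+(e-1)M/n)^w\le e^{2Mw/n}$. So more than $K$ grades occur with probability at most $\beta/(4n)$, and
$$\mathbb E|I|\ge\frac{\Lambda(V(u,\varepsilon))-\beta/4}K\ge\frac a2.$$

Let $p_s=\mathbb P[|I|\ge2s]$. We have
$$|I|\le\mathbf 1[I\ne\emptyset]+\sum_{\text{modes }s\ge1}2s\,\mathbf 1[|I|\ge2s],$$
and the right side has at most $\ell$ terms. Consequently,
$$\mathbb P[I\ne\emptyset]\ge\frac a{2\ell}\qquad\text{or}\qquad p_s\ge\frac a{4s\ell}\ \text{ for some mode }s\ge1.\tag{3}$$

**Step 3: a started trial usually succeeds.** Suppose $p_s\ge a/(4s\ell)$. In this step we condition on the trial starting. By (2), $\mathbb E[1/\pi(X_t)]\le4\ell$. Since $st_s\le n\ell$, the walks make at most $4n\ell^2$ queries in expectation. They exceed their limit with probability at most $1/4$.

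Now condition further on the seed $(j,k,X_0)$, and fix a unit vector $z\perp\mathbf 1$. For one unconditioned draw $Y$ from $X$, the mean of $z(Y)$ is $\rho z(X)$. Here $\rho=1-s/(n-k)$ for an addition and $\rho=1-s/(k+s)$ for a removal, so $0\le\rho\le1-s/n$.

The variance of $z(Y)$ is at most $s/(\alpha n)$, because we sample $s$ coordinates of $z$ without replacement from at least $\alpha n$. Conditioning on acceptance multiplies the expectation of a nonnegative variable by at most $1/\pi(X)$. Hence
$$z(X_{t+1})=\rho_tz(X_t)+\xi_t,\qquad\mathbb E[\xi_t^2\mid X_t]\le\frac s{\alpha n\,\pi(X_t)}.$$

Put $\omega_t=(1-s/n)^{t_s-1-t}$ for $0\le t<t_s$, so $\sum_t\omega_t\le n/s$. Since $(1-s/n)^{t_s}|z(X_0)|\le1$, we get $|z(X_{t_s})|\le1+\sum_t\omega_t|\xi_t|$. By Cauchy–Schwarz,
$$\mathbb E[z(X_{t_s})^2\mid\text{seed}]\le2+\frac2\alpha\sum_t\omega_t\,\mathbb E[1/\pi(X_t)\mid\text{seed}].$$
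The right side does not depend on $z$. It therefore bounds the norm of the conditional second-moment matrix of $x_{X_{t_s}}$. Its mean over seeds is at most $2+8n\ell/(\alpha s)$.

Given the seed, the $s$ endpoints are independent. So (T2) gives
$$\mathbb E\Big\|\sum_{S\in F}x_Sx_S^\top\Big\|\le2s\Big(2+\frac{8n\ell}{\alpha s}\Big)+n\ln n\le\frac{18n\ell}\alpha=\frac R4.$$
By Markov's inequality, the norm test fails with probability at most $1/4$. A started trial therefore succeeds with probability at least $1/2$.

**Step 4: the budget suffices.** A binomial variable with mean at least $2t$ is below $t$ with probability at most $e^{-t/4}$. This is negligible for $t\ge m/n$.

Suppose (3) holds through its first alternative, or with $s\le\sqrt{n/H}$. Then $\mathbb P[I\ne\emptyset]\ge1/(8\ell J)$. Except with negligible probability, mode $0$ collects $m$ coalitions within $\lceil16\ell Jm\rceil$ trials, which fits its budget.

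Otherwise some $s>\sqrt{n/H}$ has $p_s\ge a/(4s\ell)\ge1/(8s\ell H)$. Except with negligible probability, the first $\lceil64\ell Hm\rceil$ trials in mode $s$ contain $4m/s$ starts, and the first $4m/s$ starts contain $m/s$ successes. The cost up to that point is at most
$$65\ell^2Hm+\frac{4m}s\cdot16n\ell^2\le65\ell^2Jm.$$
This proves (iii). ∎

### A.3 Proof of Proposition 3.5

Let $\Phi(A)=\sum_{i\le r}\ln\lambda_i(A)$ and $\mathcal X=V(u^\circ,\varepsilon^\circ)$. We first analyze one round.

**Lemma A.1.** Fix $(u,A)$ and a vector $\Delta\perp\mathbf 1$ with $\|\Delta\|_A\le1$. Except with negligible probability, if the oracle returns a batch, then:

(a) every $S$ in the batch has $S\notin\mathcal X$ and $\langle\Delta,y_S\rangle\le1$;

(b) $Q\preceq3A$;

(c) $\Phi(A^+)\ge\Phi(A)+2rh^2$.

*Proof.* By a union bound, it suffices to treat one mode. If its trials succeed with probability below $e^{-c_0r/2}$, then any success within its budget has negligible probability.

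Otherwise, imagine an unlimited sequence of trials, and consider the first bundles that together have $m$ entries. These bundles are independent and identically distributed. If the mode returns a batch, it consists of them. Let $\nu$ be the law of a uniformly chosen entry of one bundle.

Proposition 3.4(ii) gives $\nu\le e^{c_0r/2}\Lambda$. So $\mathcal X$ and each exceptional set in (T4) have negligible $\nu$-measure. The batch meets any fixed family $\mathcal A$ with probability at most $m\nu(\mathcal A)$.

*Part (a).* Let $\|z\|_A\le1$. Then $\langle\Pi z,x\rangle^2\le x^\top Gx$ for all $x$, and $(\mathrm{Id}-\Pi)z=z'/\sqrt{\lambda_r}$ with $\|z'\|\le1$. Hence
$$\langle z,x_S\rangle^2\le2x_S^\top Gx_S+2\langle z',x_S\rangle^2/\lambda_r.$$
Dividing by $b_S^2$ gives
$$\langle z,y_S\rangle^2\le\max\{1,\langle z',x_S\rangle^2/r\}.\tag{4}$$
Taking $z=\Delta$ and using (T4) proves (a).

*Part (b).* Let $\bar Q=\mathbb E_\nu[y_Sy_S^\top]$. For each $z$, the right side of (4) is at most $n$, and it equals $1$ outside a set of $\nu$-measure at most $1/n$. Thus $\bar Q\preceq2A$.

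By (4) and Proposition 3.4(i), each bundle satisfies $\sum_{S\in F}y_Sy_S^\top\preceq(n+R/r)A$. Apply (T2) to the matrices
$$\frac1mA^{-1/2}\Big(\sum_{S\in F}y_Sy_S^\top\Big)A^{-1/2},$$
with $\rho=(1+72/\alpha)/r^3$ and $t=2h$. Since $t^2/\rho=\Omega(r)$, except with negligible probability
$$\bar Q-2hA\preceq Q\preceq\bar Q+2hA.\tag{5}$$
This proves (b), and it gives $A\preceq A^+\preceq2A$.

*Part (c).* Fix a batch satisfying (5). Define $\Pi^+$, $G^+$ and $\lambda_r^+$ from $A^+$ as in Algorithm 2. Let the columns of $U$ be orthonormal eigenvectors of $A^+$ spanning the range of $\Pi^+$. Cauchy interlacing and concavity of $\ln\det$ give
$$\Phi(A)\le\ln\det(U^\top AU)\le\Phi(A^+)-h\operatorname{tr}(G^+Q).\tag{6}$$

We bound $\operatorname{tr}(G^+\bar Q)$ from below. Since $G\preceq A^{-1}\preceq2(A^+)^{-1}$,
$$\Pi^+G\Pi^+\preceq2G^+,\qquad(\mathrm{Id}-\Pi^+)G(\mathrm{Id}-\Pi^+)\preceq\frac2{\lambda_r^+}\Pi'.$$
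Here $\Pi'$ is a rank-$r$ projection whose range contains that of the matrix on its left. It exists because $G$ has rank $r$.

With the batch fixed, draw a fresh $S\sim\nu$ and write $x=x_S$. By (T4), with probability at least $1/2$ we have both $\|\Pi^+x\|^2\ge\alpha r/4$ and $\|\Pi'x\|^2\le r$. On that event, splitting $x=\Pi^+x+(\mathrm{Id}-\Pi^+)x$ gives
$$x^\top Gx\le4x^\top G^+x+\frac{4r}{\lambda_r^+},\qquad\text{while}\qquad x^\top G^+x\ge\frac{\alpha r}{4\lambda_r^+}.$$
Using $\lambda_r^+\le2\lambda_r$, we obtain
$$b_S^2\le8x^\top G^+x+\frac{12r}{\lambda_r^+}\le\frac{52}\alpha\,x^\top G^+x.$$
Therefore $\operatorname{tr}(G^+\bar Q)=\mathbb E_\nu[x^\top G^+x/b_S^2]\ge\alpha/104=4hr$.

Also $\operatorname{tr}(G^+A)\le\operatorname{tr}(G^+A^+)=r$. So (5) gives $\operatorname{tr}(G^+Q)\ge2hr$, and (6) proves (c). ∎

Part (i) of Proposition 3.5 follows from Proposition 3.4(iii) and a union bound over rounds.

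For part (ii), let $\varepsilon\ge\varepsilon^\circ+\theta$. We show that after $t$ completed rounds,
$$\|u^\circ-u\|_A\le1,\qquad\|A\|\le\frac n{h\theta^2},\qquad\Phi(A)\ge trh^2.\tag{7}$$
This holds for $t=0$. Assume it for $t$, condition on the history, and apply Lemma A.1 with $\Delta=u^\circ-u$.

Every $S$ in the batch is unhappy and lies outside $\mathcal X$, so
$$u^\circ(S)+\varepsilon^\circ\ge\widehat v(S)>u(S)+\varepsilon.$$
Thus $\theta<\langle\Delta,x_S\rangle\le b_S$. In particular $0\le\langle\Delta,y_S\rangle\le1$, which gives $\Delta^\top Q\Delta\le\langle\Delta,\bar y\rangle$.

Since $\bar y\bar y^\top\preceq Q\preceq3A^+$, we have $\bar y^\top(A^+)^{-1}\bar y\le3$. Hence
$$\|u^\circ-u^+\|_{A^+}^2=\|\Delta\|_A^2+h\Delta^\top Q\Delta-h\langle\Delta,\bar y\rangle+\frac{h^2}4\bar y^\top(A^+)^{-1}\bar y\le1+h^2.$$
Projection onto the convex set of schemes does not increase the distance to $u^\circ$. So the first part of (7) persists after rescaling.

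Since $b_S>\theta$, we have $\|hQ\|\le h^2\cdot n/(h\theta^2)$, so the second part persists. The third follows from Lemma A.1(c) and $r\ln(1+h^2)\le rh^2$.

Finally, $\Phi(A)\le r\ln\|A\|$, so (7) forces $t\le h^{-2}\ln(n/(h\theta^2))$. Except with negligible probability, the algorithm therefore returns before completing all its rounds. ∎

### A.4 Proof of Lemma 3.6

For $B\subseteq N$, let $\operatorname{gap}(B)$ be the minimum of $|\sum_{i\in B}c_iu_i|$ over nonzero $c\in\{-1,0,1\}^B$, with $\operatorname{gap}(\emptyset)=\infty$. Put $\sigma=\max_{|B|=r}\operatorname{gap}(B)$.

**Few coalitions are near a threshold.** Take $B$ attaining $\sigma$. Given $S\setminus B$, at most one choice of $S\cap B$ puts $u(S)$ in a given half-open interval of length $\sigma$. Under $\mu_p$ with $p\in[\alpha,1-\alpha]$, that choice has probability at most $(1-\alpha)^r$. By (T3), the family
$$\mathcal E=\{S:u(S)+\varepsilon\in[j/M,\ j/M+\sigma)\text{ for some }1\le j\le M\}$$
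has $\Lambda(\mathcal E)\le\zeta$.

**The scheme is near a low-dimensional rational subspace.** Let $B_0$ be inclusion-maximal with $\operatorname{gap}(B_0)>\sigma$. Passing to a subset cannot decrease the gap, so $|B_0|<r$. By maximality, every $u_i$ is within $\sigma$ of a sum $\sum_{j\in B_0}c_{ij}u_j$ with $c_{ij}\in\{-1,0,1\}$. Choose integers $c_{i0}\in[-n,n]$ so that
$$\tilde u_i:=\sum_{j\in B_0}c_{ij}u_j+c_{i0}\frac\sigma n\in\Big[u_i,\ u_i+\frac\sigma n\Big].$$
The scheme $\bar u=\tilde u/\tilde u(N)$ satisfies $\bar u(S)\ge u(S)/(1+\sigma)\ge u(S)-\sigma$.

If $S\notin\mathcal E$, then either $f_{u,\varepsilon}(S)=0$ or $u(S)+\varepsilon\ge f_{u,\varepsilon}(S)+\sigma$. In both cases $\bar u(S)+\varepsilon\ge f_{u,\varepsilon}(S)$.

Moreover, $\bar u$ lies in the column space of the matrix $(c_{ij})$. Delete dependent columns to obtain an integer matrix $\Gamma$ with the same column space. It has at most $r$ columns, and its entries have absolute value at most $n$.

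**A vertex has a small denominator.** Minimize $\varepsilon'\in[0,1]$ over pairs $(z,\varepsilon')$ such that $\Gamma z$ is a scheme and
$$(\Gamma z)(S)+\varepsilon'\ge f_{u,\varepsilon}(S)\quad\text{for all }S\notin\mathcal E.$$
The feasible set is a polytope in at most $r+1$ variables, and it contains a point with $\varepsilon'=\varepsilon$. The coefficients are integers of absolute value at most $n^2$. The right-hand sides are multiples of $1/M$.

By Cramer's rule, at an optimal vertex $\varepsilon'$ has denominator at most $M((r+1)n^2)^{r+1}\le W$. Take $u'=\Gamma z$ at that vertex. ∎

### A.5 Proofs of Theorem 3.1 and Its Corollaries

*Proof of Theorem 3.1.* We show that $\varepsilon\le\widehat\varepsilon$ and $\Lambda(V(u,\varepsilon))\le\beta$. Definition 2.3 then gives $\mathcal D(V(u,\varepsilon))\le\delta/2+\kappa\beta=\delta$.

If $n\le r$, the sampled LP relaxes the least-core LP, and Fact 2.2 gives the violation bound. The cost is $O(Lnw/\beta)=O(L^2T)$.

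Now let $r<n$. Apply Lemma 3.6 to a least-core pair $(u^*,\widehat\varepsilon)$, for which $f_{u^*,\widehat\varepsilon}\ge\widehat v$ everywhere. We obtain $(u^\circ,\varepsilon^\circ)$ with $\Lambda(V(u^\circ,\varepsilon^\circ))\le\zeta$, where $\varepsilon^\circ\le\widehat\varepsilon$ has denominator at most $W$.

By Proposition 3.5, except with negligible probability the bisection maintains
$$\varepsilon_0<\varepsilon^\circ+\theta,\qquad\Lambda(V(u^{(1)},\varepsilon_1))\le\beta/2.$$
It therefore ends with $\varepsilon_1<\varepsilon^\circ+1/W^2$.

Apply Lemma 3.6 again, now to $(u^{(1)},\varepsilon_1)$, to obtain $(u',\varepsilon')$ with $\varepsilon'\le\varepsilon_1$. Distinct rationals with denominators at most $W$ differ by at least $1/W^2$. Hence $\varepsilon'\le\varepsilon^\circ\le\widehat\varepsilon$.

Each sample in step 3 violates $(u',\varepsilon')$ with probability at most $\zeta$. So, except with negligible probability, this pair is feasible for the sampled LP. The returned deficit then satisfies $\varepsilon\le\varepsilon'\le\widehat\varepsilon$.

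By Fact 2.2, with probability at least $1-\gamma/2$, the inequality $u(S)+\varepsilon\ge f_{u^{(1)},\varepsilon_1}(S)$ fails on $\Lambda$-measure at most $\beta/2$. Also $f_{u^{(1)},\varepsilon_1}\ge\widehat v$ outside $V(u^{(1)},\varepsilon_1)$. Thus $\Lambda(V(u,\varepsilon))\le\beta$, and the total failure probability is at most $\gamma$.

It remains to count queries. Since $\ln(1/\theta)=O(L^2)$, there are $O(L^2)$ calls to Feasible, each with $O(L^4)$ rounds. A round costs $O(\ell^3Jm)=O(L^6nJ)$ queries, and step 3 makes none. Finally $nH=O(LT)$, so
$$nJ=nH+n\sqrt{nH}=O\big(L(T+n\sqrt T)\big).$$
The total is $O(L^{13}(T+n\sqrt T))$. ∎

*Proof of Corollary 3.2.* Take $\alpha=1/4$, and first let $\mathcal D$ be uniform. If $\ln(4/\delta)>n/8$, Fact 2.2 already uses only $\widetilde O(1/\delta)$ queries.

Otherwise let $\mathcal B$ consist of the sizes within $\sqrt{n\ln(4/\delta)/2}$ of $n/2$. Hoeffding's inequality shows that $\mathcal D$ is $(1/\sqrt n,\delta)$-spread on $\mathcal B$, and $w=O(\sqrt{nL})$.

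For the second distribution, take all sizes in $[n/4,3n/4]$ and $\kappa=1/w$. ∎

*Proof of Corollary 3.3.* Use the game $\lfloor M\widehat v\rfloor/M$. It is monotone and $M$-graded, and it lies between $\widehat v-\eta$ and $\widehat v$. In particular, its least-core deficit is at most $\widehat\varepsilon$. ∎

## B Appendix for Section 4: Lower Bounds

Both constructions hide a random halfspace behind rare marked coalitions. Each marked coalition reveals one bit, and order $n$ bits are needed.

**Lemma B.1.** Fix $c_1\in(0,1)$. Let $\mathcal D'$ be $\mathcal D$ conditioned on an event of probability $\tau$, and suppose all atoms of $\mathcal D'$ are at most $e^{-c_1n}$. Let $\mathcal H$ be a random family of coalitions. Suppose each scheme $u$ has a fixed family $\mathcal L_u$ with
$$\mathbb P[\mathcal D'(\mathcal H\cap\mathcal L_u)\le c_1]\le e^{-c_1n}.\tag{8}$$
Independently mark each coalition in the support of $\mathcal D'$ with probability $p=4\delta/(c_1\tau)$. Call a coalition *special* if it is marked and lies in $\mathcal H$. Suppose a game is built so that:

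1. $\widehat v(S)$ is determined by $S$ and by whether $S$ is special;
2. for every $u$, each special coalition in $\mathcal L_u$ lies in $V(u,\widehat\varepsilon)$.

Then there is $c=c(c_1)>0$ with the following property. If $n\ge1/c$ and $e^{-cn}\le\delta\le c\tau$, any algorithm using at most $cn\tau/\delta$ queries, or at most $cn/\delta$ independent samples, fails on this random game with probability at least $0.7$.

*Proof.* For small $c$ we have $p\le1$. Treat any sampled coalitions as part of the algorithm's coins.

In either model, the expected number of distinct marked coalitions evaluated is at most $4cn/c_1$. With probability at least $0.9$, this number is at most $b=40cn/c_1$.

Fix the marks and the coins. By condition 1, the run is described by a binary decision tree that branches only at marked coalitions. It has at most $2^b$ leaves of depth at most $b$. By (8), the probability that any output $u$ at these leaves has $\mathcal D'(\mathcal H\cap\mathcal L_u)\le c_1$ is at most $2^be^{-c_1n}$. This is at most $0.1$ for small $c$.

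Now condition instead on $\mathcal H$, the coins, and the marks of the evaluated coalitions. This fixes the output $u$ and leaves all other marks independent. Suppose $\mathcal D'(\mathcal H\cap\mathcal L_u)>c_1$. The evaluated coalitions have $\mathcal D'$-mass at most $cne^{cn}e^{-c_1n}\le c_1/2$.

Let $Z$ be the $\mathcal D'$-mass of the marked, unevaluated part of $\mathcal H\cap\mathcal L_u$. Then $\mathbb EZ\ge pc_1/2=2\delta/\tau$ and $\operatorname{Var}Z\le e^{-c_1n}\mathbb EZ$. Chebyshev's inequality gives
$$\mathbb P[Z\le\delta/\tau]\le2e^{-c_1n}/\delta\le0.1.$$
If $Z>\delta/\tau$, condition 2 gives $\mathcal D(V(u,\widehat\varepsilon))>\delta$. A union bound over the three exceptional events finishes the proof. ∎

*Proof of Theorem 4.1.* Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\phi(t)=\min\{1,\max\{t,0\}\}$. Gaussian concentration [21, Theorem 5.6] states that an $n^{-1/2}$-Lipschitz function $\Psi$ satisfies
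$$\mathbb P[\Psi(g)\le\mathbb E\Psi(g)-t]\le e^{-nt^2/2}.$$
To verify (8) for some constant $c_1$, it therefore suffices to find such a $\Psi$ with $\Psi(g)\le\mathcal D'(\mathcal H\cap\mathcal L_u)$ and $\mathbb E\Psi(g)=\Omega(1)$, uniformly in $u$.

**Part (a).** Write $\mathcal K=\{k_1<\dots<k_d\}$, and let $\mathcal D'$ be $\mathcal D$ conditioned on $|S|\in\mathcal K$. Its atoms are at most $2^{-\alpha n}$. Put
$$\mathcal H=\{S:\langle g,x_S\rangle>0\},\qquad\mathcal L_u=\{S:u(S)\le|S|/n\},\qquad\bar\varepsilon=1-k_d/n>0.$$
Let $\iota(S)=\#\{i:k_i<|S|\}+\mathbf 1[S\text{ is special}]$. Define $\widehat v(S)=0$ if $\iota(S)=0$, and $\widehat v(S)=k_{\iota(S)}/n+\bar\varepsilon$ otherwise.

This game is normalized, and the congruence condition makes it $M$-graded. It is monotone, because $S\subsetneq S'$ implies $\iota(S)\le\#\{i:k_i\le|S|\}\le\iota(S')$.

For small $t>0$, the formula $u^*(S)=|S|/n+t\langle g,x_S\rangle$ defines a scheme with $u^*(S)+\bar\varepsilon>\widehat v(S)$ for every $S$. Indeed, either $\iota(S)=0$, or $|S|>k_{\iota(S)}$, or $S$ is special, in which case $|S|=k_{\iota(S)}$ and $\langle g,x_S\rangle>0$. Hence $\widehat\varepsilon<\bar\varepsilon$.

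A special $S\in\mathcal L_u$ therefore has $u(S)+\widehat\varepsilon<|S|/n+\bar\varepsilon=\widehat v(S)$. Conditions 1 and 2 hold.

Next we show that $\mathcal D'(\mathcal L_u)\ge\alpha^2/64$. Let $z=u-\mathbf 1/n$. The claim is trivial if $z=0$. Otherwise, for a uniform $S$ of size $k\in\mathcal K$, the variable $X=z(S)$ has mean zero and
$$\mathbb EX^2=\frac{k(n-k)}{n(n-1)}\|z\|^2\in\Big[\frac\alpha2\|z\|^2,\ \|z\|^2\Big],\qquad\mathbb EX^4\le4\|z\|^4.\tag{9}$$
The fourth-moment bound follows from (T1). The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P[X<0]\ge\frac{(\mathbb E|X|)^2}{4\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\mathbb EX^4}\ge\frac{\alpha^2}{64}.$$

Now take
$$\Psi(g)=\mathbb E_{S\sim\mathcal D'}\big[\mathbf 1[S\in\mathcal L_u]\,\phi(\langle g,x_S\rangle/\sqrt n)\big].$$
The second-moment formula in (9) holds for every $z\perp\mathbf 1$, so $\Psi$ is $n^{-1/2}$-Lipschitz. Since $\|x_S\|^2\ge\alpha n/2$, its mean is $\Omega(1)$. Lemma B.1 applies, and averaging gives a fixed game on which the algorithm fails with probability greater than $1/3$.

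**Part (b).** Let $\mathcal D'=\mathcal D$, $\chi_S=2\cdot\mathbf 1_S-\mathbf 1$, and $q_i=1+\sin g_i$. Put
$$\mathcal H=\{S:\langle q,\chi_S\rangle>0\},\qquad\mathcal L_u=\{S:u(S)\le1/2\}.$$
Let $\widehat v(S)=1$ if $S=N$ or $S$ is special, and $\widehat v(S)=0$ otherwise. The scheme $q/q(N)$ pays more than $1/2$ to every winning coalition. Hence $\widehat\varepsilon<1/2$, and conditions 1 and 2 hold.

Take
$$\Psi(g)=\mathbb E_{S\sim\mathcal D}\big[\mathbf 1[S\in\mathcal L_u]\,\phi(\langle q,\chi_S\rangle/\sqrt n)\big].$$
This function is $n^{-1/2}$-Lipschitz, because $\sin$ is $1$-Lipschitz and $\mathbb E\langle z,\chi_S\rangle^2=\|z\|^2$ for every $z\in\mathbb R^n$.

By complementation, $\mathcal D(\mathcal L_u)\ge1/2$. By Chebyshev's inequality, at least a quarter of all coalitions lie in $\mathcal L_u$ and have $|\langle\mathbf 1,\chi_S\rangle|\le2\sqrt n$.

The law of $\sum_i(\chi_S)_i\sin g_i$ does not depend on $S$. By the central limit theorem, for large $n$ this sum exceeds $3\sqrt n$ with probability $\Omega(1)$. So $\mathbb E\Psi(g)=\Omega(1)$, and Lemma B.1 applies with $\tau=1$. ∎
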